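# Gaussian Process Bandit Optimization with Machine Learning Predictions: From $N$ Hypotheses to $N^{1-\rho^2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive optimization is often guided by a cheap predictor that has correlation $\rho$ with the objective. Existing guarantees for Gaussian process bandits turn such a predictor into a better constant in the regret bound. We show that it changes the exponent, and we determine the new exponent. For every kernel on $N$ hypotheses, Thompson sampling conditioned on offline predictions has vanishing average regret after $N^{1-\rho^2+o(1)}$ ground-truth queries. The minimax high-probability regret over $T$ rounds is $\min\{T,\sqrt{N^{1-\rho^2}T}\}$, up to subpolynomial factors. For priors with $\alpha$ derivatives in dimension $d$, the minimax exponent falls from $(d+\alpha)/(d+2\alpha)$ to the same expression with $d$ replaced by $(1-\rho^2)d$. We also determine the tradeoff between regret and the number of offline predictions. The upper bounds assume neither independence nor stationarity. They rest on a form of Gaussian integration by parts that remains valid after adaptive sampling.

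## 1. Introduction

Searching a large space of hypotheses, designs or interventions is costly when each reliable evaluation requires an experiment. A machine learning model can score every candidate in advance, but its scores are only correlated with the truth. The basic question is how many experiments these scores can save.

Chen and Tong (2026) formalize this question by modeling the objective and the prediction as Gaussian processes (GPs) with a common kernel and correlation $\rho$. Their algorithm, PA-GP-UCB, keeps the $\tilde O(\sqrt{T\gamma_T})$ rate of GP-UCB (Srinivas et al., 2010), where $\gamma_T$ is the maximum information gain. The predictions enter through the leading constant. On $N$ independent hypotheses of unit variance, $\gamma_T$ is at least of order $\min\{N,T\}$. The guarantee therefore becomes informative only after $N$ experiments, for any fixed $\rho<1$. Chen and Tong also ask how far their offline sampling requirement can be reduced, and how offline and online queries should be traded.

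We show that $1-\rho^2$ belongs in the exponent. For independent hypotheses, an elementary calculation suggests why. The best hypothesis has value about $\sqrt{2\log N}$, so its prediction is about $\rho\sqrt{2\log N}$. Roughly $N^{1-\rho^2}$ hypotheses score that well, and it suffices to test those.

For general kernels this argument fails. Take the linear kernel on $\{-1,1\}^p$, so that $N=2^p$. Given all predictions, each coordinate of the optimum has entropy of order $\sqrt{1-\rho^2}$. When $\rho$ is close to one, a shortlist that contains the optimum must therefore be polynomially longer than $N^{1-\rho^2}$. Dependence can make predictions less selective, but it also makes each experiment more informative. We prove that the second effect always compensates for the first.

This paper makes three contributions.

- **A threshold valid for every kernel.** Thompson sampling needs only $N^{1-\rho^2+o(1)}$ ground-truth queries and $N^{1+o(1)}$ noisy predictions to reach vanishing average regret. Neither exponent can be improved.
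- **Minimax regret.** A multiscale version of Thompson sampling attains the optimal regret exponent. Predictions replace $N$ by $N^{1-\rho^2}$ on finite domains, and $d$ by $(1-\rho^2)d$ on continuous domains.
- **The offline–online tradeoff.** We give matching upper and lower exponents for every polynomial offline budget $n\ge T$.

Appendix A discusses earlier work and the sources of our techniques.

## 2. Problem Statement and Preliminaries

We use the model of Chen and Tong (2026). A reward function $f$ and a prediction $f^{\mathrm{ML}}$ are defined on a domain $\mathcal X$. The ground-truth oracle returns $f(x)$ plus $\mathcal N(0,\eta^2)$ noise. The prediction oracle returns $f^{\mathrm{ML}}(x)$ plus $\mathcal N(0,\eta_{\mathrm{ML}}^2)$ noise. All noises are independent.

The learner first makes $n$ offline queries to the prediction oracle, producing data $\mathcal D^{\mathrm{off}}$. In each of $T$ online rounds it then chooses a point $x_t$ and sees both oracles there. Our upper bounds use a nonadaptive offline design and ignore the online predictions. Our lower bounds apply to all algorithms.

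**Objective.** Let $x_*$ maximize $f$. The cumulative regret is $R_T=\sum_{t\le T}[f(x_*)-f(x_t)]$. Ties are always broken in a fixed order.

**Gaussian Process Model.** The pair $(f,f^{\mathrm{ML}})$ is a centered GP with covariance
$$K(x,x')\otimes\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad K(x,x)\le1 .$$
The model is known to the learner. The parameters $\rho\in(0,1)$ and $\eta,\eta_{\mathrm{ML}}>0$ are fixed.

The next definition lets us treat finite domains and discretized continuous domains together.

**Definition 2.1.** A finite domain, with its kernel and a nonadaptive offline design, is *$(N,k,\varepsilon)$-resolved* if:

1. $\mathrm{Var}(f^{\mathrm{ML}}(x)\mid\mathcal D^{\mathrm{off}})\le\varepsilon^2$ for every $x$.
2. There are sets $S_1,\dots,S_N\subseteq\mathcal X$, each of at most $k$ points, such that $\min_i\mathrm{Var}(f(x)\mid f|_{S_i})\le\varepsilon^2$ for every $x$.

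Condition 2 holds for every kernel with $N=|\mathcal X|$ and $k=1$.

**Notations.** We write $\mathrm I(\cdot\,;\cdot)$ for mutual information, $\mathrm{Id}$ for the identity matrix, and $P^\perp=\mathrm{Id}-P$ for a projection $P$. Constants may depend on parameters declared fixed, but never on the kernel. *With high probability* means with probability tending to one, uniformly over the problems under consideration.

A class of kernels has *minimax rate* $\mathcal R_T$ if two statements hold for every fixed $\delta>0$. First, for every kernel in the class, some algorithm has $R_T\le T^\delta\mathcal R_T$ with high probability. Second, for some kernel in the class, which may depend on $T$, every algorithm has $R_T\ge T^{-\delta}\mathcal R_T$ with high probability.

## 3. The PA-BTS Algorithm

*Thompson sampling on a set $B$* repeatedly draws a function from the current posterior of $f$ and queries its maximizer over $B$. The posterior includes the offline data. This rule alone attains the query threshold. To attain the optimal cumulative regret, we use it inside Prediction-Augmented Branching Thompson Sampling (PA-BTS).

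**Offline Stage Design.** Any design that makes the problem $(N,k,\varepsilon)$-resolved can be used. In Section 5, the budget is spread evenly over the hypotheses or over a grid.

**Online Stage Design.** Fix $\delta\in(0,1/4)$ and set
$$M=N^{1-\rho^2},\qquad u_j=2^{-j},\qquad u_*=T^\delta\big(\sqrt{M/T}+\varepsilon\big),\qquad \beta=2\log(|\mathcal X|T^4).$$
Let $j_*$ be the smallest $j\ge0$ with $u_j\le u_*$. A *step at depth $j$* queries one point $\lceil16\eta^2/u_j^2\rceil$ times and averages the responses. Its noise has standard deviation at most $u_j/4$.

The algorithm grows a tree. Each node has a posterior mean $\mu$ and standard deviation $\sigma$, computed only from the offline data and the steps on its own path. A node at depth $j$ has an active set, a value and a shortlist:
$$B=\{x:\sigma(x)\le u_j\},\qquad V=\max_{x\in B}\mu(x),\qquad B^+=\{x\in B:\mu(x)\ge V-2\sqrt\beta\,u_j\}.$$
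It can have two children.

- The *screening child* scans $B^+$ in decreasing order of $\mu$. It selects $x$ if, for every previously selected $x'$, the parent's posterior standard deviation of $f(x)-f(x')$ exceeds $u_j/4$. The scan ends after $\ell_0=\lceil T^\delta\rceil$ selections or at the end of the list. The child takes one step at each selected point, repeating the first point if needed to reach exactly $\ell_0$ steps.
- The *Thompson child* runs Thompson sampling on $B$. If it is the $i$-th Thompson child on its path, it takes $\ell_i=\lceil MT^{\delta(1+i/i_*)}\rceil$ steps.

The constant $i_*$, specified in (10), limits the number of Thompson children on a path. The tree therefore has polylogarithmic size.

> **Algorithm 1: PA-BTS**
>
> 1. Collect the offline data and create the root.
> 2. For $j=0,\dots,j_*-1$:
>    - Discard each depth-$j$ node whose value is more than $2\sqrt\beta\,u_j$ below the largest value at that depth.
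>    - Give each remaining node a screening child.
>    - Also give it a Thompson child if its path has fewer than $i_*$ of them.
> 3. Take the depth-$j_*$ node of largest value, and query the maximizer of its $\mu$ over its $B$ in all remaining rounds.
>
> The run ends as soon as $T$ online rounds have been used.

## 4. Theoretical Guarantees

The first result concerns ordinary Thompson sampling on the whole domain.

**Theorem 4.1 (Query Threshold).** *Fix $\delta>0$. There is $c>0$ such that the following holds for all large $N$ and every kernel on $N$ points. If each point is queried $\lceil N^\delta\rceil$ times offline and $T\ge N^{1-\rho^2+\delta}$, then Thompson sampling satisfies*
$$\mathbb E R_T\le T\,e^{-c\sqrt{\log N}} .$$

The second result gives the polynomial rate beyond this threshold.

**Theorem 4.2 (Cumulative Regret Bound).** *Fix $\delta\in(0,1/4)$, $k$ and $C_0$. If $|\mathcal X|\le T^{C_0}$ and the problem is $(N,k,\varepsilon)$-resolved, then with high probability as $T\to\infty$, PA-BTS satisfies*
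$$R_T\le T^{2\delta}\Big(\sqrt{N^{1-\rho^2}T}+\varepsilon T\Big).$$

Independent hypotheses show that both results are sharp.

**Theorem 4.3 (Lower Bound).** *Fix $\delta>0$. There is $c>0$ with the following property. Let $K=\sigma^2\mathrm{Id}$ on $N$ points, where*
$$\sigma^2\le N^{-\delta}\max\Big\{\frac{N^{1-\rho^2}}{T},\ \frac{N}{n+T}\Big\}.$$
*Then every algorithm has $R_T\ge c\,\sigma T\sqrt{\log N}$ with high probability as $N\to\infty$.*

Appendices B, C and D prove these theorems in order. Taking $\sigma=1$ in Theorem 4.3 shows that average regret cannot vanish if $T\le N^{1-\rho^2-\delta}$, even with unlimited predictions. It also cannot vanish if $n+T\le N^{1-\delta}$.

The upper bounds come from two estimates of the Thompson regret $r_t$ in terms of the posterior standard deviation $s_t$ at the optimum. After $t$ steps, the plausible optima that remain uncertain are nearly uncorrelated. Up to small errors, this forces $r_t\ge s_t\sqrt{2\log t}$. On the other hand, regret equals a Laplacian of the expected maximum, and integration by parts in the *prediction* bounds that Laplacian. For $t'$ somewhat larger than $t\ge N^{1-\rho^2}$, this gives $r_{t'}\le s_t\sqrt{2(1-\rho^2)\log N}$, again up to small errors. Together the two estimates make $s_t$ contract once $t$ passes $N^{1-\rho^2}$. The main difficulty is that the queries depend on the prediction, so ordinary integration by parts is unavailable.

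## 5. Application to Hypothesis Generation

We now determine the value of predictions in finite and continuous hypothesis spaces. In this section $n=\lceil T^\omega\rceil$ for a fixed $\omega\ge1$. The proofs are in Appendix D.

### 5.1 Finite Hypothesis Sets

**Corollary 5.1.** *Let $N=\lceil T^\nu\rceil$ for a fixed $\nu>0$. The class of all kernels on $N$ points has minimax rate*
$$\min\Big\{T,\ \sqrt{N^{1-\rho^2}T}+T\sqrt{N/n}\Big\}.$$

At $n=T$ this is the classical rate $\min\{T,\sqrt{NT}\}$. When $N^{1-\rho^2}\le T$, the full benefit is reached at $n=N^{\rho^2}T$. For example, a predictor with $\rho=0.8$ turns $N$ hypotheses into effectively $N^{0.36}$.

### 5.2 Continuous Hypothesis Spaces

Let $\mathcal X=[0,1]^d$. Fix $d$, an integer $\alpha\ge1$, and constants $a>1$ and $b>0$.

**Assumption 5.2.** Sample paths are $\alpha$ times continuously differentiable. Every partial derivative $\partial f$ of order between $1$ and $\alpha$ satisfies $\mathbb P(\sup_x|\partial f(x)|>u)\le ae^{-(u/b)^2}$ for all $u>0$.

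For $\alpha=1$ this is the regularity assumption of Srinivas et al. (2010) and Chen and Tong (2026).

**Corollary 5.3 (Dimension Reduction).** *Let $d_\rho=(1-\rho^2)d$. The class of kernels satisfying Assumption 5.2 has minimax rate*
$$T^{\frac{d_\rho+\alpha}{d_\rho+2\alpha}}+T\,n^{-\frac{\alpha}{d+2\alpha}} .$$

For $d=10$, $\alpha=1$ and $\rho=0.9$, predictions lower the regret exponent from about $0.92$ to about $0.74$.

Up to subpolynomial factors, the smallest offline budget that gives the full improvement is
$$n_*=T^{(d+2\alpha)/(d_\rho+2\alpha)} .$$
This is below $T^{1/(1-\rho^2)}$ in every dimension. By comparison, the sufficient design of Chen and Tong uses about $T^{1+d/2}$ predictions.

## 6. Conclusions

A predictor with correlation $\rho$ multiplies the logarithm of the worst-case search size by $1-\rho^2$. The upper bound holds for every kernel, and independent hypotheses show that it cannot be improved. This determines the minimax regret exponent and the offline budget needed to attain it.

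The results are asymptotic and assume a correctly specified model. Their subpolynomial factors are large, and we report no experiments. The lower bounds use kernels that depend on the horizon, so a particular kernel may allow smaller regret. Theorem 4.1 holds in expectation, but Theorem 4.2 holds only with high probability. We have not determined the minimax expected regret, which may be larger because of rare events.

## Impact Statement

This work is theoretical. It may help in dividing a budget between model predictions and experiments. Its guarantees should not be relied on where the assumed relation between the two has not been checked.

## Appendix A. Related Work

The closest work is Chen and Tong (2026), whose model we adopt. Verma et al. (2023), Ji et al. (2025), Ma et al. (2026) and Huang et al. (2026) study auxiliary observations whose *noise* is correlated with the reward noise. In that setting $1-\rho^2$ multiplies a variance, and Ji et al. prove that the resulting constant is optimal. Our results concern correlation between the functions themselves. Multi-fidelity methods (Kandasamy et al., 2016) exclude regions by using a known bound on the bias, which we do not assume. We know of no earlier bound for general kernels in which $\rho$ enters the exponent.

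For independent pairs observed without noise, selection by a correlated score is classical in the theory of concomitants of order statistics (Nagaraja and David, 1994; Joshi and Nagaraja, 1995). We claim no novelty for the shortlist calculation in Section 1. Lower bounds built from independent Gaussian bumps appear in Grünewälder et al. (2010). For certain fixed smooth kernels, regret $\tilde O(\sqrt T)$ is attainable without predictions (Scarlett, 2018; Iwazaki, 2025). Those bounds have kernel-dependent constants and are consistent with Corollary 5.3.

The information bound in Lemma B.3 follows Russo and Van Roy (2016). Measuring adaptivity by mutual information follows Russo and Zou (2016). The first half of Lemma B.5 is derived from the transport form of the Blaschke–Santaló inequality (Fathi, 2018). It is closely related to the inverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012). The second half adapts the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

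## Appendix B. Proof of Theorem 4.1

The known results (F1)–(F6) used below are stated in Appendix E.

### B.1 Decomposing the Posterior

**Lemma B.1 (Posterior decomposition).** *Let the problem be $(N,k,\varepsilon)$-resolved. Fix $\rho_1\in(0,\rho)$ and put $\kappa=\rho_1/\sqrt{1-\rho_1^2}$. On an enlarged probability space,*
$$f(x)=m(x)+\langle v_x,\theta\rangle,\qquad \theta=\kappa PG+\Xi. \tag{1}$$
*Here the vectors $v_x\in\mathbb R^p$ and the orthogonal projection $P$ are deterministic, $G$ and $\Xi$ are standard Gaussian vectors, and $m,G,\Xi$ are independent. The offline posterior of $f$ has mean $m(x)+\kappa\langle v_x,PG\rangle$ and covariance $\langle v_x,v_{x'}\rangle$.*

*Moreover, $|v_x|\le1$ and $|P^\perp v_x|=O(\varepsilon)$, and every $v_x$ is within $\varepsilon$ of one of $N$ subspaces of dimension at most $k$.*

*Proof.* Write $f(x)=\langle\phi_x,\vartheta\rangle$ and $f^{\mathrm{ML}}(x)=\langle\phi_x,\vartheta'\rangle$, where $\vartheta,\vartheta'$ are standard Gaussian with cross-covariance $\rho\,\mathrm{Id}$. Let $\Gamma=\mathrm{Cov}(\vartheta'\mid\mathcal D^{\mathrm{off}})$. Then
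$$\Sigma:=\mathrm{Cov}(\vartheta\mid\mathcal D^{\mathrm{off}})=(1-\rho^2)\mathrm{Id}+\rho^2\Gamma\preceq\mathrm{Id}.$$
The posterior mean $\hat\vartheta$ has law $\mathcal N(0,\mathrm{Id}-\Sigma)$. The vector $\Xi=\Sigma^{-1/2}(\vartheta-\hat\vartheta)$ is standard Gaussian and independent of the data.

Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $1-\rho_1^2$. Then $\mathrm{Id}-\Sigma\succeq\kappa^2\Sigma P$. Using extra randomness, we can split $\hat\vartheta=\kappa\Sigma^{1/2}PG+G'$ with $G,G'$ independent Gaussian vectors. Setting $v_x=\Sigma^{1/2}\phi_x$ and $m(x)=\langle\phi_x,G'\rangle$ gives (1).

Since $\Gamma\succeq(1-\rho_1^2/\rho^2)P^\perp$ and $\langle\phi_x,\Gamma\phi_x\rangle\le\varepsilon^2$, we have $|P^\perp v_x|\le|P^\perp\phi_x|=O(\varepsilon)$. Finally, each $\phi_x$ is within $\varepsilon$ of the span of $\{\phi_{x'}:x'\in S_i\}$ for some $i$, and $\Sigma^{1/2}$ is a contraction. ∎

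Our algorithms use the offline responses only through the posterior mean. We may therefore condition on $m$ and treat it as an arbitrary deterministic function. All bounds below are uniform in $m$.

Consider any sequence of steps in model (1). The point $x_i$ may depend on $G$, on earlier steps and on independent randomness. The response $y_i$ is $f(x_i)$ plus Gaussian noise of deterministic variance $\tau_i^2$. Put $J_t=(x_i,y_i)_{i\le t}$, and let $\mathbb E_t$ denote expectation given $(G,J_t)$. The posterior of $\theta$ is $\mathcal N(\hat\theta_t,C_t)$, where
$$C_t=\Big(\mathrm{Id}+\sum_{i\le t}\frac{v_{x_i}v_{x_i}^\top}{\tau_i^2}\Big)^{-1},\qquad \hat\theta_t=\kappa C_tPG+a_t,\qquad a_t=C_t\sum_{i\le t}\frac{y_i-m(x_i)}{\tau_i^2}v_{x_i}.$$
Note that $C_t$ and $a_t$ depend only on $J_t$. Let $e_t(x)=C_t^{1/2}v_x$. The posterior of $f$ has mean $\mu_t$, standard deviation $\sigma_t(x)=|e_t(x)|$ and covariance $k_t(x,x')=\langle e_t(x),e_t(x')\rangle$.

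Both upper bounds follow from the next proposition.

**Proposition B.2 (Contraction).** *Fix $\kappa,k,C_1,\delta_1>0$. Let $L$ be large, and put $q=e^{-\sqrt L}$ and $M_1=N^{1/(1+\kappa^2)}$. In model (1), assume:*

1. *The quantities $|\mathcal X|$, $N$, $t_0$, $|v_x|$ and $1/\tau_i$ are all at most $e^{C_1L}$.*
2. *Every $v_x$ satisfies $|P^\perp v_x|\le q$ and lies within $q/8$ of one of $N$ fixed subspaces of dimension at most $k$.*
3. *The first $t_0$ steps are arbitrary. A nonempty set $B$ is determined by $J_{t_0}$, and $\sigma_{t_0}\le1$ on $B$. All later steps are Thompson sampling on $B$ with $\tau_i\le1$.*

*Let $X$ maximize $f$ over $B$. There is a constant $c>0$ such that*
$$\mathbb E\,\sigma_t(X)\le q^c\qquad\text{for all }t\ge e^{\delta_1L}\max\{M_1,t_0\}.$$

For the $\kappa$ of Lemma B.1, $M_1=N^{1-\rho_1^2}$. Lemmas B.3, B.4 and B.6 are stated in the setting of this proposition.

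### B.2 Regret as a Laplacian

Let $t\ge t_0$, and let $\nu_t$ be the posterior law of $X$. With the expectation taken only over a standard Gaussian $Z$, define the smooth convex function
$$F_t(w)=\mathbb E_Z\max_{x\in B}\big\{m(x)+\langle v_x,w+C_t^{1/2}Z\rangle\big\}.$$
Put $A_t=\nabla^2F_t(\hat\theta_t)$ and $H_t=C_t^{1/2}A_tC_t^{1/2}$. Both matrices are positive semidefinite. Also define
$$s_t=\mathbb E\sigma_t(X),\qquad r_t=\mathbb E[f(X)-\mu_t(X)],\qquad \chi_t=\sum_{x,x'}\nu_t(x)\nu_t(x')k_t(x,x')^2 .$$
The sequence $s_t$ is nonincreasing and at most one.

Write $\theta=\hat\theta_t+C_t^{1/2}Z$. Differentiation and Gaussian integration by parts give
$$\nabla F_t(\hat\theta_t)=\mathbb E_tv_X,\qquad A_t=\mathbb E_t[v_XZ^\top]C_t^{-1/2},\qquad H_t=\mathbb E_t[e_t(X)Z^\top]. \tag{2}$$
In particular, $r_t=\mathbb E\,\mathrm{tr}H_t$.

**Lemma B.3.** *The process $A_t$ is a martingale, and*
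$$\sum_{t\ge t_0}\mathbb E\big[\chi_t+\|H_t\|_F^2\big]\le\Lambda:=2+4\log|\mathcal X| .$$

*Proof.* Given $(G,J_t,x_{t+1})$, the increment $\hat\theta_{t+1}-\hat\theta_t$ has law $\mathcal N(0,C_t-C_{t+1})$. The function $F_t$ is the convolution of $F_{t+1}$ with this law. Differentiating twice proves the martingale property.

Given $(G,J_t)$, the points $X$ and $x_{t+1}$ are independent with law $\nu_t$. Given also $x_{t+1}$, the response $y_{t+1}$ is Gaussian with variance at most two. The posterior variance update therefore gives
$$\mathbb E\sigma_{t+1}^2(X)\le\mathbb E\sigma_t^2(X)-\tfrac12\mathbb E\chi_t.$$
Hence $\sum_t\mathbb E\chi_t\le2$.

Let $b_x=\mathbb E_t[Z\mid X=x]$, so that $H_t=\sum_x\nu_t(x)e_t(x)b_x^\top$. By symmetry of $H_t$ and Cauchy–Schwarz,
$$\|H_t\|_F^2=\sum_{x,x'}\nu_t(x)\nu_t(x')\langle b_x,e_t(x')\rangle\langle b_{x'},e_t(x)\rangle\le\sum_{x,x'}\nu_t(x)\nu_t(x')\langle b_x,e_t(x')\rangle^2 .$$
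When $x_{t+1}=x'$, conditioning on $X=x$ shifts the mean of $y_{t+1}$ by $\langle b_x,e_t(x')\rangle$. So (F2) gives
$$\mathbb E\|H_t\|_F^2\le4\,\mathrm I(X;x_{t+1},y_{t+1}\mid G,J_t).$$
By the chain rule, these mutual informations sum to at most $\log|\mathcal X|$. ∎

Put $t_*=e^{\delta_1L/2}\max\{M_1,t_0\}$. Call a time $t\in[t_*,e^{\delta_1L/2}t_*]$ *regular* if
$$\mathbb E\big[\chi_t+\|H_t\|_F^2\big]\le2\Lambda/t.$$
By Lemma B.3, every interval $[u,2u)$ in this range with integer $u$ contains a regular time. Every regular time satisfies $\log t=\Theta(L)$.

### B.3 Bounding the Instantaneous Regret from Below

**Lemma B.4.** *For fixed $\gamma\in(0,1)$ and every regular $t$,*
$$r_t\ge(1-\gamma)\sqrt{2\log t}\;s_t-O(\sqrt{qL}).$$

*Proof.* Let $z=(1-\gamma)\sqrt{2\log t}$ and $\zeta_x=(f(x)-\mu_t(x))/\sigma_t(x)$, with $\zeta_x=0$ if $\sigma_t(x)=0$. Let $B'=\{x\in B:\sigma_t(x)\ge q\}$. We first show that the event
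$$\mathcal E=\{X\in B',\ \zeta_X\le z\}$$
has probability at most $3q$.

By Markov's inequality, $\chi_t\le2\Lambda/(tq)$ except with probability $q$. Condition on a value of $(G,J_t)$ satisfying this bound. We may assume $\nu_t(B')\ge q$, since otherwise $\mathcal E$ has conditional probability below $q$.

Order $B'$ by decreasing $U(x)=\mu_t(x)+z\sigma_t(x)$. Let $S$ be the shortest initial segment with $\nu_t(S)\ge q$, and put $u=\min_SU$. The points of $B'$ with $U>u$ have total mass below $q$. If $\mathcal E$ occurs and $U(X)\le u$, then $\max_Bf\le u$. In that case $\zeta_x\le z$ for every $x\in S$.

Join $x,x'\in S$ when $k_t(x,x')>q^3$. Every vertex has a loop. Two independent draws from $\nu_t(\cdot\mid S)$ are adjacent with probability at most $\chi_t/q^8$. By (F5), $S$ contains at least $tq^9/(2\Lambda)=t^{1-o(1)}$ pairwise nonadjacent points. Their variables $\zeta_x$ are standard normal with pairwise correlations at most $q$. By (F3), the conditional probability that all of them are at most $z$ is bounded by
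$$\Phi(-q^{-1/2})+\Phi\Big(\frac{z+1}{\sqrt{1-q}}\Big)^{t^{1-o(1)}}\le q,$$
where $\Phi$ is the standard normal distribution function. This proves $\mathbb P(\mathcal E)\le3q$.

Let $\zeta^*=\max_x|\zeta_x|$, so that $\mathbb E(\zeta^*)^2=O(L)$. Pointwise,
$$f(X)-\mu_t(X)\ge z\,\sigma_t(X)-(q+\mathbf 1_{\mathcal E})(z+\zeta^*).$$
Take expectations and apply Cauchy–Schwarz. ∎

### B.4 Integration by Parts after Adaptive Sampling

For a fixed function $\Psi$, Gaussian integration by parts reads $\mathbb E\Delta\Psi(G)=\mathbb E\langle G,\nabla\Psi(G)\rangle$. The next lemma replaces this identity when $\Psi$ is convex and has been selected using $G$.

**Lemma B.5.** *Let $G$ be standard Gaussian in $\mathbb R^p$, and let $J$ satisfy $\mathrm I(G;J)\le D$. For each value of $J$, let $\Psi_J$ be smooth and convex, with gradient and Hessian bounded uniformly in $J$. Let $w$ be a bounded random vector with*
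$$\mathbb E[w\mid G,J]=\nabla\Psi_J(G),\qquad \mathrm I(w;G\mid J)\le\iota .$$
*Then for every $\lambda>0$ and every integer $\ell\ge1$,*
$$\mathbb E\log\det\big(\mathrm{Id}+\lambda\nabla^2\Psi_J(G)\big)\le2(D+\ell\iota)+\lambda\sqrt{2(\iota+D/\ell)\,\mathbb E|w|^2}.$$

*Proof.* Denote the left side by $\mathcal L$. Let $J'$ be any random element that determines $J$ and has $\mathrm I(G;J')<\infty$. Put
$$U=G-\mathbb E[G\mid J'],\qquad Y=U+\lambda\nabla\Psi_J(G).$$
Given $J'$, the vector $U$ is centered, and $Y$ is the gradient of a strongly convex function of $U$. By Fenchel's inequality, this coupling maximizes the expected inner product among all couplings of their conditional laws. The map $U\mapsto Y$ is a diffeomorphism, so the differential entropies satisfy $\mathsf h(Y\mid J')=\mathsf h(G\mid J')+\mathcal L$.

Apply (F1) conditionally on $J'$ and average:
$$2\mathsf h(G\mid J')+\mathcal L\le p\log2\pi+\mathbb E|U|^2+\lambda\mathbb E\langle U,\nabla\Psi_J(G)\rangle .$$
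Since $2\mathsf h(G\mid J')=p\log2\pi+p-2\mathrm I(G;J')$ and $\mathbb E|U|^2\le p$, we obtain
$$\mathcal L\le2\,\mathrm I(G;J')+\lambda\,\mathbb E\big\langle G-\mathbb E[G\mid J'],\nabla\Psi_J(G)\big\rangle. \tag{3}$$

It remains to choose $J'$. Given $(G,J)$, draw independent copies $w_1,w_2,\dots$ of $w$. Set $J^i=(J,w_1,\dots,w_i)$ and $\bar G_i=\mathbb E[G\mid J^i]$. Conditional independence gives $\mathrm I(G;J^i)\le D+i\iota$. By (F2), $\mathbb E|\bar G_\ell|^2\le2(D+\ell\iota)$.

The martingale $\bar G_i$ has orthogonal increments. Hence some $i\in\{0,\dots,\ell-1\}$ satisfies $\mathbb E|\bar G_{i+1}-\bar G_i|^2\le2(\iota+D/\ell)$. For this $i$,
$$\mathbb E\langle G-\bar G_i,\nabla\Psi_J(G)\rangle=\mathbb E\langle G-\bar G_i,w_{i+1}\rangle=\mathbb E\langle\bar G_{i+1}-\bar G_i,w_{i+1}\rangle\le\sqrt{2(\iota+D/\ell)\,\mathbb E|w|^2}.$$
Use (3) with $J'=J^i$. ∎

### B.5 Bounding the Instantaneous Regret from Above

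**Lemma B.6.** *If $t$ and $t'\ge t/q^3$ are regular, then*
$$r_{t'}\le s_t\sqrt{2\log M_1+O(\sqrt L)}+O(\sqrt{qL}).$$

*Proof.* We apply Lemma B.5 with
$$J=J_t,\qquad \Psi_J(g)=\kappa^{-1}F_t(\kappa C_tPg+a_t),\qquad \lambda=t/q^2,\qquad \ell=\lceil t/q\rceil .$$
By (2),
$$\nabla\Psi_J(G)=PC_t^{1/2}\,\mathbb E_te_t(X),\qquad \nabla^2\Psi_J(G)=\kappa PC_tA_tC_tP .$$
Formula (2) also gives $\|\nabla^2F_t\|\le\max_x|v_x|\,\|C_t^{-1/2}\|\le e^{O(L)}$ everywhere.

*Step 1: Information in the history.* In the chain rule for $\mathrm I(G;J_t)$, each $x_i$ contributes at most $\log|\mathcal X|$. Each $y_i$ contributes at most
$$\tfrac12\log\big(1+\tau_i^{-2}\,\mathbb E\max_x\langle v_x,\theta\rangle^2\big)=O(L).$$
We may therefore take $D=O(tL)$.

*Step 2: Construction of $w$.* For $x\in B$, the vector $e_t(x)$ has norm at most one and lies within $q/8$ of one of $N$ subspaces of dimension at most $k$. Cover the unit ball of each subspace by balls of radius $q/4$. This partitions $\{x\in B:\sigma_t(x)\ge q\}$ into at most $N'=N\lceil(12/q)^k\rceil$ cells, on each of which $e_t$ has diameter at most $q$. The partition depends only on $J$.

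Let $\tilde e(x)$ be the value of $e_t$ at the first point of the cell of $x$. If $\sigma_t(x)<q$, let $\tilde e(x)=0$. The remainder $e'(x)=e_t(x)-\tilde e(x)$ has norm at most $q$. Given $X$, use fresh randomness to draw
$$W=\begin{cases}\tilde e(X)/|\tilde e(X)|&\text{with probability }|\tilde e(X)|/2,\\ e'(X)/|e'(X)|&\text{with probability }|e'(X)|/2,\\ 0&\text{otherwise.}\end{cases}$$
Set $w=2PC_t^{1/2}W$. Then $\mathbb E[w\mid G,J]=\nabla\Psi_J(G)$, and
$$\mathbb E|w|^2\le2s_t+4q. \tag{4}$$

*Step 3: Information in $w$.* Given $J$, the vector $w$ is determined by a label. The label is the cell of $X$ in the first case, the point $X$ in the second, and a null symbol in the third. So $\mathrm I(w;G\mid J)$ is at most the expected relative entropy of the law of the label given $(G,J)$, with respect to any fixed reference law.

Number the cells by $1,\dots,N'$. Take reference masses $q/N'$ for each cell, $q/|\mathcal X|$ for each point, and $1-2q$ for the null symbol. Point labels have total probability at most $q/2$, so the last two kinds contribute $O(qL)$. Writing $\tilde e_{\mathcal C}$ for the value of $\tilde e$ on a cell $\mathcal C$, we get
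$$\mathrm I(w;G\mid J)\le\mathbb E\sum_{\mathcal C}\frac{\nu_t(\mathcal C)|\tilde e_{\mathcal C}|}{2}\log_+\frac{\nu_t(\mathcal C)N'}{q}+O(qL).$$

Two points in one cell satisfy $k_t(x,x')\ge q^2/2$. By regularity,
$$\mathbb E\sum_{\mathcal C}\nu_t(\mathcal C)^2\le4q^{-4}\,\mathbb E\chi_t=O\big(L/(tq^4)\big).$$
Thus the cells with $\nu_t(\mathcal C)>1/(tq^6)$ have expected total mass $O(q^2L)$. They contribute $O(q^2L^2)\le O(qL)$.

For every other cell, $t\ge M_1$ and $N=M_1^{1+\kappa^2}$ give
$$\log_+\frac{\nu_t(\mathcal C)N'}{q}\le\log_+\frac{N'}{tq^7}\le\kappa^2\log M_1+O(\sqrt L).$$
Since $\mathbb E|\tilde e(X)|\le s_t+q$, we may take
$$\iota=\tfrac12s_t\big(\kappa^2\log M_1+O(\sqrt L)\big)+O(qL). \tag{5}$$

Let $\mathcal L=\mathbb E\log\det(\mathrm{Id}+\lambda\nabla^2\Psi_J(G))$. Both $D/\ell$ and $(D+\ell\iota)/\lambda$ are $O(qL)$. Lemma B.5, (4) and (5) now give
$$\mathcal L/\lambda\le\kappa\,s_t\sqrt{2\log M_1+O(\sqrt L)}+O(\sqrt{qL}). \tag{6}$$

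*Step 4: Comparison with the regret at time $t'$.* Write $\varphi(A)=\log\det(\mathrm{Id}+\lambda\kappa A)$. By (F6), the bound $C_{t'}\preceq\mathrm{Id}$ and the martingale property,
$$\lambda\kappa\,r_{t'}-\tfrac12\lambda^2\kappa^2\,\mathbb E\|H_{t'}\|_F^2\le\mathbb E\varphi(H_{t'})\le\mathbb E\varphi(A_{t'})\le\mathbb E\varphi(A_t). \tag{7}$$

Let $Q$ project onto the orthogonal complement of the vectors $Pv_{x_i}$ and $P^\perp v_{x_i}$, $i\le t$. Then $Q$ commutes with $P$, we have $C_tQ=Q$, and $Q^\perp$ has rank at most $2t$. The projections $PQ$, $P^\perp Q$ and $Q^\perp$ are mutually orthogonal and sum to the identity. By (F6),
$$\varphi(A_t)\le\varphi(PQA_tQP)+\lambda\kappa\,\mathrm{tr}(P^\perp QA_t)+2t\log(1+\lambda\kappa\|A_t\|). \tag{8}$$

We bound the three terms of (8).

- We have $\kappa PQA_tQP=Q\nabla^2\Psi_J(G)Q$. So the first term has expectation at most $\mathcal L$.
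- By (2) and $C_tQ=Q$, we have $\mathrm{tr}(P^\perp QA_t)=\mathbb E_t\langle QP^\perp v_X,Z\rangle\le q\sqrt{2\log|\mathcal X|}$.
- The third term is $O(tL)$.

Regularity of $t'$ gives $\lambda\,\mathbb E\|H_{t'}\|_F^2=O(qL)$. Dividing (7) by $\lambda$ therefore yields
$$\kappa\,r_{t'}\le\mathcal L/\lambda+O(qL).$$
Together with (6), this proves the lemma. ∎

### B.6 Proofs of Proposition B.2 and Theorem 4.1

*Proof of Proposition B.2.* The range $[t_*,e^{\delta_1L/2}t_*]$ contains $\Omega(\sqrt L)$ regular times $t_1<t_2<\cdots$ with $q^{-3}\le t_{i+1}/t_i\le4q^{-3}$. Lemmas B.4 and B.6 give
$$(1-\gamma)\sqrt{2\log t_{i+1}}\;s_{t_{i+1}}\le s_{t_i}\sqrt{2\log M_1+O(\sqrt L)}+O(\sqrt{qL}).$$
Here $\log t_{i+1}\ge\log M_1+\delta_1L/2$ and $\log M_1\le C_1L$. For a small enough constant $\gamma$, there is thus a constant $c'>0$ with
$$s_{t_{i+1}}\le(1-c')s_{t_i}+O(\sqrt q).$$
Iterating gives $s_t\le e^{-\Omega(\sqrt L)}$ at the last of these times. Monotonicity extends the bound to all later times. ∎

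*Proof of Theorem 4.1.* The problem is $(N,1,\eta_{\mathrm{ML}}N^{-\delta/2})$-resolved. Apply Lemma B.1 with $\rho_1^2\ge\rho^2-\delta/4$, and divide all rewards by $\max\{1,\eta\}$. Proposition B.2 applies with $L=\log N$, $t_0=0$, $B=\mathcal X$ and $\delta_1=\delta/4$. It gives $s_t\le q^c$ for $t\ge N^{1-\rho^2+\delta/2}$.

Since $x_{t+1}$ and $X$ have the same posterior law, the expected regret in round $t+1$ equals $r_t$. Also $r_t\le\mathbb E[\sigma_t(X)\zeta^*]=O(\sqrt{s_tL})$. Hence
$$\mathbb ER_T/T=O\big(\sqrt L\,(N^{-\delta/2}+q^{c/2})\big),$$
which proves the theorem after decreasing $c$. ∎

## Appendix C. Proof of Theorem 4.2

Each use of Proposition B.2 needs polynomially more steps than all earlier steps together, so it cannot be used at every depth. We show that screening suffices at all but a bounded number of depths.

If $j_*=0$, then $u_*\ge1$, and the bound $R_T\le2T\max_x|f(x)|$ suffices. Assume $j_*\ge1$. Then $M\le T$ and $2^{j_*}\le2\sqrt T$.

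We analyze the *full tree*, grown without discarding nodes and without a limit on the number of rounds. The actual run explores part of it. Each path in the full tree is a sequence of steps of the kind considered in Appendix B. The full tree has at most $(j_*+1)^{i_*+1}$ nodes and, for large $T$, at most $T^2$ steps. All active sets are nonempty: the root's is $\mathcal X$, and each other node's contains its last queried point.

### C.1 High-Probability Events

Let $z=c_1\sqrt{\delta\log T}$, with $c_1$ from (F4), and let $C_2=4(C_0+1)$. Along a path, a subscript $j$ refers to the node at depth $j$.

**Lemma C.1.** *With high probability, all of the following hold in the full tree.*

1. *At every node of every depth $j$, $|f-\mu|\le\sqrt\beta\,u_j$ on $B$. The same holds with $f$ replaced by any function drawn by the node's Thompson child.*
2. *The active set of every Thompson child contains the maximizer of $f$ over its parent's active set.*
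3. *Whenever the scan at a depth-$j$ node selects a set $S$ of $\ell_0$ points, $\max_S(f-\mu)\ge zu_j$.*
4. *For every path and every $x$, $\sum_j\Delta_j(x)^2\le C_2\log T$, where*
$$\Delta_j(x)=\mathbf 1\{x\in B_j\}\,\frac{\mu_{j+1}(x)-\mu_j(x)}{u_j}.$$

*Proof.* Given a node's data, each function later drawn by its Thompson child has the same law as $f$. Part 1 follows from the Gaussian tail bound and a union bound. Part 3 follows from (F4) and a union bound over polylogarithmically many nodes.

For part 2, note that $N\le T^{1/(1-\rho^2)}$. We can therefore fix $\rho_1<\rho$ in Lemma B.1 so that $M_1\le MT^\delta$. Consider the $i$-th Thompson child on a path, with its parent at depth $j$. The number $t_0$ of earlier steps on the path is deterministic and at most $j_*\ell_{i-1}$. For large $T$,
$$\ell_i\ge T^{\delta/(2i_*)}\max\{M_1,t_0\}.$$
Divide all rewards by $u_j$. The parent's active set depends only on the points queried, and $\varepsilon/u_j\le T^{-\delta}$. Proposition B.2 thus applies with $L=\log T$ and $\delta_1=\delta/(2i_*)$. By Markov's inequality, the child's standard deviation at the maximizer exceeds $u_j/2$ with probability at most $2e^{-c\sqrt{\log T}}$. A union bound over the nodes proves part 2.

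For part 4, $\Delta_j(x)$ is the conditional expectation, given the child's data, of $\mathbf 1\{x\in B_j\}(f(x)-\mu_j(x))/u_j$. Given the parent's data, the latter is a centered Gaussian of variance at most one. By Jensen's inequality, $e^{\Delta_j(x)^2/4}$ has conditional mean at most $\sqrt2$. Hence
$$\mathbb E\exp\Big(\tfrac14\sum_j\Delta_j(x)^2\Big)\le2^{j_*/2}.$$
There are at most $2^{j_*+1}$ paths and $T^{C_0}$ points. Markov's inequality and a union bound give failure probability $O(T^{-1/4})$. ∎

### C.2 Tracking the Optimum

**Lemma C.2.** *On the event of Lemma C.1, some path from the root to depth $j_*$ has $x_*\in B_j$ at every depth.*

*Proof.* Start at the root. Move to the screening child whenever its active set contains $x_*$. Otherwise call the current depth *hard* and move to the Thompson child, whose active set contains $x_*$ by part 2. We must show that this child exists, that is, that the number of hard depths never exceeds $i_*$.

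Let $j$ be hard. Part 1 gives $x_*\in B_j^+$. Suppose $x_*$ were within posterior distance $u_j/4$ of a selected point. Its standard deviation in the screening child would then be at most $u_j/4+u_j/4=u_{j+1}$, and $j$ would not be hard. So the scan selected a set $S$ of $\ell_0$ points before reaching $x_*$. Thus $\mu_j(x_*)\le\min_S\mu_j$, and part 3 gives
$$f(x_*)\ge\max_Sf\ge\mu_j(x_*)+zu_j. \tag{9}$$

Since $\beta\le2(C_0+4)\log T$, there is a positive integer $g$, depending only on $\delta$ and $C_0$, with $2^{-g}\sqrt\beta\le z/2$. If the path has reached depth $j+g$, then (9) and part 1 give
$$\sum_{l=0}^{g-1}2^{-l}\Delta_{j+l}(x_*)=\frac{\mu_{j+g}(x_*)-\mu_j(x_*)}{u_j}\ge\frac z2 .$$
Hence $\Delta_{j+l}(x_*)\ge z/4$ for some $l<g$.

By part 4, at most $16C_2/(c_1^2\delta)$ depths have an increment this large. Each accounts for at most $g$ hard depths. At most $g$ further hard depths, including the current one, are too recent to have been counted. It therefore suffices to take
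$$i_*=\Big\lceil g\Big(1+\frac{16C_2}{c_1^2\delta}\Big)\Big\rceil, \tag{10}$$
which depends only on $\delta$ and $C_0$. ∎

### C.3 Summing the Regret

Work on the event of Lemma C.1. Every depth-$j$ node has $V\le f(x_*)+\sqrt\beta\,u_j$. The node on the path of Lemma C.2 has $V\ge f(x_*)-\sqrt\beta\,u_j$. That node is therefore never discarded, and every surviving node has $V\ge f(x_*)-3\sqrt\beta\,u_j$.

All points queried from a node lie in its shortlist $B^+$. This holds by construction for screening and by part 1 for Thompson sampling. Each query at depth $j$ thus has regret at most $6\sqrt\beta\,u_j$. The point used in the final stage has regret at most $2\sqrt\beta\,u_*$.

There are polylogarithmically many nodes. Each node of depth $j<j_*$ uses $O(MT^{2\delta}/u_j^2)$ rounds to create its children, and $u_j>u_*$. Consequently
$$R_T\le(\log T)^{O(1)}\Big(\frac{MT^{2\delta}}{u_*}+Tu_*\Big)\le(\log T)^{O(1)}\,T^\delta\big(\sqrt{MT}+\varepsilon T\big).$$
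This proves Theorem 4.2. ∎

## Appendix D. Proofs of Theorem 4.3 and the Corollaries

### D.1 Proof of Theorem 4.3

We may assume $\delta<1-\rho^2$. Write $f(x)=\sigma\vartheta_x$. There are two cases, according to which term attains the maximum in the hypothesis.

- In the first case, reveal $f^{\mathrm{ML}}$ entirely and count only online queries. Set $S=T$ and $v_0=1-\rho^2$.
- In the second case, let offline queries return both oracles and count all queries. Set $S=n+T$ and $v_0=1$.

In both cases $\sigma^2\le N^{v_0-\delta}/S$. Let $M_0=N^{v_0-\delta/2}$ and $\ell=\lfloor S/M_0\rfloor$. Reveal in advance the responses to the first $\ell$ counted queries at every point.

Let $\xi_x$ be $\vartheta_x$ minus its conditional mean given everything revealed so far. The $\xi_x$ are independent $\mathcal N(0,v)$ variables, independent of the revealed information. Since $\ell\sigma^2\le N^{-\delta/2}$, we have $v=v_0+o(1)$.

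When a point is queried for the $(\ell+1)$-th time, *open* it by revealing $\xi_x$. This information suffices to simulate all later responses there. At most $S/(\ell+1)\le M_0$ points are opened. At every stage, the variables $\xi_x$ at unopened points remain independent with their original law.

Let $\lambda=\sqrt{2\log N}$ and $\gamma=\delta/8$. Call $x$ *lucky* if $\xi_x\ge(v-\gamma)\lambda$. This has probability at most $N^{-(v-\gamma)^2/v}\le N^{-v+2\gamma}$. In any round, the chosen point is either one of at most $M_0$ opened points or a point that is still unopened. Therefore
$$\mathbb P(x_t\text{ is lucky})\le(M_0+1)N^{-v+2\gamma}\le N^{-\delta/4+o(1)}.$$
By Markov's inequality, with high probability at least $T/2$ online rounds choose a point that is not lucky.

Next write $\xi_x=v\vartheta_x+W_x$, where $W_x$ is independent of $\vartheta_x$ and has variance $v(1-v)\le1/4$. If $x$ is not lucky and $\vartheta_x\ge(1-\gamma^2/2)\lambda$, then $W_x\le-3\gamma\lambda/4$. The probability that this happens for some $x$ is at most
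$$N\cdot N^{-1+\gamma^2}\cdot N^{-9\gamma^2/4}=o(1).$$
So with high probability, at least $T/2$ rounds have $\vartheta_{x_t}\le(1-\gamma^2/2)\lambda$, while $\max_x\vartheta_x\ge(1-\gamma^2/4)\lambda$. This gives $R_T\ge\gamma^2\sigma\lambda T/8$. ∎

### D.2 Proof of Corollary 5.1

The bound $R_T\le2T\max_x|f(x)|$ gives $R_T\le T^{1+o(1)}$ with high probability. This covers the case $n<N$. If $n\ge N$, query each point $\lfloor n/N\rfloor$ times. The problem is then $(N,1,\eta_{\mathrm{ML}}\sqrt{2N/n})$-resolved, and Theorem 4.2 applies.

For the lower bound, use Theorem 4.3 with the largest admissible $\sigma\le1$, noting that $n+T\le2n$. In both directions $\delta$ is arbitrary. ∎

### D.3 Proof of Corollary 5.3

Define $h$ by
$$1/h=\big\lfloor\min\{T^{1/(d_\rho+2\alpha)},\,n^{1/(d+2\alpha)}\}\big\rfloor .$$
The claimed rate is of order $Th^\alpha$. Partition the domain into $N=h^{-d}$ cubes of side $h$.

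*Upper bound.* Place an equispaced product grid of $k=\alpha^d$ nodes inside each cube. Lagrange interpolation on these nodes has bounded weights and reproduces polynomials of degree below $\alpha$. By Taylor's theorem and Assumption 5.2, its $L^2$ error at any point of the cube is $O(h^\alpha)$, for both $f$ and $f^{\mathrm{ML}}$.

Query each node $\lfloor n/(kN)\rfloor=\Omega(h^{-2\alpha})$ times offline. Restrict the domain to these nodes together with a grid of spacing $1/T$. By the bound on first derivatives, the restriction adds $O(\sqrt{\log T})$ to the regret with high probability. The restricted problem is $(N,k,O(h^\alpha))$-resolved, and $N^{1-\rho^2}/T\le h^{2\alpha}$. Theorem 4.2 gives $R_T=O(T^{1+2\delta}h^\alpha)$.

*Lower bound.* Let $\psi$ be a smooth function supported inside the unit cube, with $0\le\psi\le\max\psi=1$. Let $\psi_i$ be its rescaling to the $i$-th cube. Take
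$$f=\sigma\sum_{i\le N}\vartheta_i\psi_i,\qquad \sigma=h^\alpha N^{-\delta},$$
with independent standard normal coefficients. Define $f^{\mathrm{ML}}$ in the same way with $\rho$-correlated coefficients.

Every derivative of order at most $\alpha$ is bounded by $CN^{-\delta}\max_i|\vartheta_i|$. Its supremum exceeds $u$ with probability at most $\min\{1,2Ne^{-u^2N^{2\delta}/(2C^2)}\}$. Since $a>1$, Assumption 5.2 holds for large $N$.

A query in cube $i$ can be simulated from a query to the $i$-th of $N$ independent points, by scaling the response and adding noise. The choice of $h$ gives $h^{2\alpha}=O(\max\{N^{1-\rho^2}/T,\,N/(n+T)\})$, so $\sigma$ satisfies the hypothesis of Theorem 4.3 for large $T$. On cube $i$ we have $f\le\sigma\max\{\vartheta_i,0\}$, while $\max f\ge\sigma\max_i\vartheta_i$. The last paragraph of Section D.1 therefore gives $R_T=\Omega(Th^\alpha N^{-\delta})$ with high probability. Since $\delta$ is arbitrary, the corollary follows. ∎

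If $K(x,x)>0$ is required, as in Chen and Tong (2026), add the constant $\sigma^2$ to the lower-bound kernel. The resulting constant shifts of $f$ and $f^{\mathrm{ML}}$ can be revealed to the learner and do not affect regret.

## Appendix E. Useful Formulas

**(F1) Symmetrized Talagrand inequality** (Fathi, 2018, Theorem 1.1). Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^p$. For probability measures $\mu,\nu$ with $\mu$ centered,
$$W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\mathsf g)+2\,\mathrm{KL}(\nu\|\mathsf g).$$
Expanding both sides gives the form we use. If $U,Y$ have finite second moments and finite differential entropies, and $\mathbb EU=0$, then
$$\mathsf h(U)+\mathsf h(Y)\le p\log2\pi+\sup\mathbb E\langle U',Y'\rangle ,$$
where the supremum is over all couplings $(U',Y')$ of their laws.

**(F2) Mean shifts.** A probability measure $\mu$ with mean $y$ satisfies $\mathrm{KL}(\mu\|\mathcal N(y_0,v\,\mathrm{Id}))\ge|y-y_0|^2/(2v)$.

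**(F3) Slepian's inequality** (Vershynin, 2018, Chapter 7). Suppose $\ell$ jointly Gaussian standard normal variables have pairwise correlations at most $q\in[0,1]$. Then their maximum stochastically dominates $\sqrt qZ_0+\sqrt{1-q}\max_{1\le i\le\ell}Z_i$, where the $Z_i$ are independent standard normal variables.

**(F4) Sudakov minoration with Gaussian concentration** (Vershynin, 2018, Chapters 5 and 7). There is an absolute constant $c_1>0$ with the following property. Suppose $\ell$ centered jointly Gaussian variables have standard deviations at most $u$ and pairwise $L^2$ distances at least $u/4$. Then their maximum is at least $c_1u\sqrt{\log\ell}$ with probability at least $1-\ell^{-c_1^2/2}$.

**(F5) Weighted Turán theorem** (Motzkin and Straus, 1965). Consider a finite graph with a loop at every vertex and a probability measure on its vertices. If two independent draws are adjacent with probability $\pi$, then the graph has at least $1/\pi$ distinct, pairwise nonadjacent vertices.

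**(F6) Log-determinants.** On positive semidefinite matrices, the function $\varphi_0(A)=\log\det(\mathrm{Id}+A)$ is concave and satisfies
$$\mathrm{tr}A-\tfrac12\|A\|_F^2\le\varphi_0(A)\le\mathrm{tr}A.$$
If $0\preceq C\preceq\mathrm{Id}$, then $\varphi_0(C^{1/2}AC^{1/2})\le\varphi_0(A)$. If the $Q_i$ are mutually orthogonal projections summing to the identity, then $\varphi_0(A)\le\sum_i\varphi_0(Q_iAQ_i)$ (Fischer's inequality).
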